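# How Many Servers Can Multi-Message Private Information Retrieval Use at a Fixed Subpacketization?

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-message private information retrieval (MPIR), a user privately downloads $D$ of $K$ messages replicated on $N$ non-colluding servers. The scheme of Wang, Heidarzadeh, and Sprintson splits each message into $L$ subpackets and uses $N=DL+1$ servers. We ask whether further servers can raise the rate when $L$ is held fixed.

We answer this for linear protocols over $\mathbb F_q$ with $q^L\ge3$. For every $K>D$, the capacity reaches its final value at either $DL+1$ or $DL+2$ servers, and that value is given by a linear program in $K-D+1$ variables. When $K\ge2D$, $DL+1$ servers suffice, which closes the gap between the known capacity bounds at $N=DL+1$ in this range. When $L=1$ and $K=D+2\ge11$, the additional server is necessary.

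We also compare the earlier scheme with the capacity. For fixed $D$ and $L$ and all sufficiently large $K$ not divisible by $D$, it is optimal at subpacketization $L$ exactly when $D\le4$, or $D=5$ and $L\le2$.

## I. Introduction

Private information retrieval [1] lets a user read from a replicated database without telling any server what is being read. When messages can be divided arbitrarily finely, every added server increases the single-message capacity [2]. Banawan and Ulukus [3] studied the retrieval of $D$ out of $K$ messages. They found the capacity for $K\le2D$ and for $D\mid K$, using schemes whose subpacketization grows with the number of servers.

Randomized queries allow much smaller subpacketization. Tian, Sun, and Chen [4] reached the single-message capacity with $N-1$ subpackets. Wang, Heidarzadeh, and Sprintson extended this approach to MPIR, first without subpacketization for $N=D+1$ [5], and then with $L$ subpackets for $N=DL+1$ [6]. Their rate meets the converse of [3] when $D\mid K$. Otherwise a gap remains, and that converse takes no account of $L$. Linear programs for schemes with coefficients in $\{0,1\}$ were developed in [7], [8], and [7] suggests using such programs for converses under limited subpacketization.

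In [6], the relation $N=DL+1$ is a requirement of the construction. We ask whether it is also the point beyond which servers become useless. For one message and *worst-case* download, the analogous fact is known: $L+1$ downloaded symbols are necessary, and $L+1$ servers achieve this [9]–[11]. For *expected* download, the measure used in [4]–[6], a scheme might profit from occasionally contacting many servers in order to download less at other times.

We show that, for linear protocols with $q^L\ge3$, one server beyond $DL+1$ can help and a second never does. Our converse allows arbitrary coefficients, asymmetric servers, and any number of combinations per answer. The matching scheme adds two types of query sets to the one in [6]. In the first, no server is asked for the interference alone. In the second, the interference is assembled from two answers.

## II. Problem Setup

We use the model of [6] and write $[i]=\{1,\dots,i\}$. Each of $N$ servers stores $K$ independent uniform messages over $\mathbb F_q$, each split into $L$ equal subpackets. The demand $W$ is a uniform $D$-subset of $[K]$. Queries are independent of the messages, and each server returns linear combinations of subpackets determined by its query. Throughout,

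$$K>D,\qquad q^L\ge3,\qquad d:=DL,\qquad M:=K-D,\qquad N_0:=d+1 .$$

The condition on $q$ excludes only scalar-linear binary protocols.

A linear combination is described by a vector $v\in(\mathbb F_q^L)^K$ with one block per message. Its *weight* $|v|$ is the number of nonzero blocks. Let $E_W$ be the $d$-dimensional space of vectors supported on $W$. We write $v=g+h$, where $g\in E_W$ is the *demand part* and the *interference part* $h$ is supported outside $W$.

Let $V_n$ be the span of the vectors requested from server $n$. Privacy implies that the distribution of each $V_n$ does not depend on $W$. Recoverability means that $E_W\subseteq V_1+\dots+V_N$ almost surely. Conversely, random subspaces with these two properties define a protocol. The rate is

$$\frac{d}{\sum_{n=1}^N\mathbb E\dim V_n}.$$

For fixed $K,D,L,q$, let $C(N)$ be the largest rate. It is attained because there are finitely many subspaces, and it is nondecreasing in $N$. Let $N^*$ be the least $N$ for which $C(N)=\sup_{N'}C(N')$.

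## III. Main Results

Consider real variables $\epsilon,\theta_1,\dots,\theta_M$. Put $\theta_0=1$ and $y_i=\binom Mi\theta_i$, with $y_i=\theta_i=0$ for $i\notin\{0,\dots,M\}$. Call $(a,b,c)\in[M]^3$ a *triangle* if $|a-b|\le c\le a+b$. We use three families of constraints:

$$\frac1d\sum_{j=1}^D\binom Dj y_{s-j}-y_s\le\epsilon\binom Ks\qquad(s\in[K]),\tag{1}$$

$$\theta_i\ge0\qquad(i\in[M]),\tag{2}$$

$$\theta_a+\theta_b\le1+\theta_c\qquad\text{for every triangle }(a,b,c).\tag{3}$$

The programs $\mathrm{LP}_0$, $\mathrm{LP}_1$, and $\mathrm{LP}_2$ minimize $\epsilon$ subject to (1), to (1)–(2), and to (1)–(3), respectively. Denote their values by $\epsilon_0\le\epsilon_1\le\epsilon_2$, and set

$$R_\ell:=\frac{d}{d+1}(1+\epsilon_\ell).$$

We show in Section IV-D that $R_0$ is the rate of [6].

**Theorem 1.** *For linear MPIR with subpacketization $L$ and $q^L\ge3$,*

$$C(N)=R_2\qquad\text{for all }N\ge DL+2,$$

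*and $C(DL+1)\ge R_1$. Moreover, $N^*=DL+1$ if $\epsilon_1=\epsilon_2$, and $N^*=DL+2$ otherwise.*

For achievability, each family of constraints corresponds to one type of query set, and the dual multipliers give the probabilities. For the converse, an optimal solution assigns a price to every linear combination.

**Theorem 2.** *Under the assumptions of Theorem 1:*

*(a) If $K\ge2D$, then $N^*=DL+1$ and $C(N)=R_1$ for all $N\ge DL+1$. Here $\epsilon_1$ is the least $\epsilon$ for which the recursion*

$$y_0=1,\qquad y_s=\max\Big\{0,\ \frac1d\sum_{j=1}^{\min(s,D)}\binom Djy_{s-j}-\epsilon\binom Ks\Big\}\tag{4}$$

*gives $y_{K-D+1}=\dots=y_K=0$.*

*(b) If $L=1$, $K=D+2$, and $D\ge9$, then $N^*=D+2$ and*

$$C(D+1)<C(D+2)=\frac{D(2D+9)}{(D+2)(2D+5)}.$$

**Theorem 3.** *Under the assumptions of Theorem 1, let $N\ge DL+1$.*

*(a) If $D\mid K$ or $D=2$, then $C(N)=R_0$.*

*(b) Fix $D\ge3$ and $L$. For all sufficiently large $K$ with $D\nmid K$, we have $C(N)=R_0$ if $D\le4$, or if $D=5$ and $L\le2$. For all other $D$ and $L$, we have $C(N)>R_0$ for all such $K$.*

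**Remark 1.** At $N=DL+1$, the rate of [7], which places no limit on subpacketization, is also $R_0$. The strict cases of Theorem 3(b) therefore improve on both [6] and [7]. One instance is $K=15$, $D=7$, $L=1$, $N=8$ (Section VI). We do not claim that the numerical gain is large.

**Remark 2.** For $N<N^*$ we prove that $C(N)<R_2$, but we do not determine $C(N)$. Our converse does not apply to nonlinear protocols or to unrestricted subpacketization.

## IV. Proof of Theorem 1

Put $\rho=N_0^{1/D}$, $\tau=\rho-1$, and $Y(t)=\sum_i y_it^i$. The left side of (1) is the coefficient of $t^s$ in

$$Y(t)\,\frac{(1+t)^D-N_0}{d}.\tag{5}$$

This polynomial has constant term $-1$ and vanishes at $t=\tau$. Hence (1) implies $1\le\epsilon(\rho^K-1)$. Also, $\theta_1=\dots=\theta_M=0$ with $\epsilon=1/(LK)$ satisfies (1)–(3). Thus

$$\frac1{\rho^K-1}\le\epsilon_0\le\epsilon_1\le\epsilon_2\le\frac1{LK}.\tag{6}$$

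Every optimal solution of $\mathrm{LP}_2$ satisfies

$$\psi_i:=1-\theta_i>0\qquad(i\in[M]).\tag{7}$$

Indeed, (1) at $s=K$ gives $\theta_M\le d\epsilon_2<1$, while (3) gives $\psi_M\le M\psi_1$ and $\psi_1\le2\psi_i$.

### A. Proposed Scheme

Fix $\ell\in\{0,1,2\}$. Assume $N\ge d+1$, and assume $N\ge d+2$ if $\ell=2$. Linear programming duality gives nonnegative multipliers $\mu_s,\beta_i,\gamma_{abc}$ such that, identically in $\epsilon,\theta_1,\dots,\theta_M$,

$$\epsilon-\epsilon_\ell=\sum_{s=1}^K\mu_s\Big[\epsilon\binom Ks+y_s-\frac1d\sum_{j=1}^D\binom Djy_{s-j}\Big]+\sum_{i=1}^M\beta_i\theta_i+\sum_{(a,b,c)}\gamma_{abc}(1+\theta_c-\theta_a-\theta_b).$$

Multipliers of constraints absent from $\mathrm{LP}_\ell$ are zero. Define

$$u_i=\binom Mi\mu_i\quad(i\in[M]),\qquad w_i=\frac1d\binom Mi\sum_{j=1}^D\binom Dj\mu_{i+j}\quad(0\le i\le M),$$

$$I_i=\sum_{(a,b,c)}\gamma_{abc}(\mathbf 1_{a=i}+\mathbf 1_{b=i}),\qquad O_i=\sum_{a,b}\gamma_{abi},\qquad\Gamma=\sum_{(a,b,c)}\gamma_{abc}.$$

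Comparing coefficients gives

$$\sum_{s=1}^K\binom Ks\mu_s=1,\qquad w_0-\Gamma=\epsilon_\ell,\qquad \alpha_i:=u_i-I_i=w_i-\beta_i-O_i\quad(i\in[M]).\tag{8}$$

Set $\alpha_0=w_0$.

**Step 1.** The user selects one of the following query sets, with probability proportional to its mass. The vectors $h,h',h''$ are supported outside $W$.

| Type | Query vectors | Weights | Mass |
|---|---|---|---|
| I | $h,\ h+g_1,\dots,h+g_d$ | $h$ has weight $i\in\{0,\dots,M\}$ | $\alpha_i$ |
| II | $h+g_0,\ h+g_1,\dots,h+g_d$ | $h$ has weight $i\in[M]$ | $\frac d{d+1}\beta_i$ |
| III | $h',\ h'',\ h+g_1,\dots,h+g_d$, where $h=h'+h''$ | $h',h'',h$ have weights $a,b,c$ | $\gamma_{abc}$ |

With $i=|h|$, the user draws $j\in[D]$ with probability $\binom Mi\binom Dj\mu_{i+j}/(dw_i)$. All the vectors $g_k$ lie in $E_W$ and have weight $j$. They form a basis of $E_W$ in types I and III, and an affine basis in type II.

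Such vectors exist. Since $q^L\ge3$, every nonzero block is a sum of two nonzero blocks. Every weight-one vector of $E_W$ is therefore a difference of two weight-$j$ vectors of $E_W$. So the weight-$j$ vectors span $E_W$ both affinely and linearly.

Type III also needs three interference vectors with prescribed weights and sum zero. Order the weights as $a\ge b\ge c$ and take any interference vector of weight $a$. Cancel $a-c$ of its blocks with the second vector alone, $a-b$ with the third alone, and the remaining $b+c-a$ with both.

**Step 2.** The user applies one common random transformation to the selected vectors. It consists of an independent uniform element of $\mathrm{GL}_L(\mathbb F_q)$ on each block, together with independent uniform permutations of $W$ and of $[K]\setminus W$. The list is padded with zero vectors to length $N$ and assigned to the servers in uniformly random order.

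**Step 3.** Each server with a nonzero query returns that combination, and the user solves for the demand.

### B. Proof of Validity of the Probabilities

We must show that $\alpha_i\ge0$. This is immediate when $I_i=0$, which covers $\ell\le1$. For $\ell=2$ we use two lemmas.

**Lemma 1.** *If $K\ge2D$, then $\mathrm{LP}_1$ has an optimal solution with $\theta_i\le1/2$ for all $i\in[M]$. This solution satisfies (3), so $\epsilon_1=\epsilon_2$.*

Lemma 1 is proved in Section V. That proof uses the scheme only for $\ell=1$.

**Lemma 2.** *If $K<2D$, then $\mathrm{LP}_2$ has an optimal solution with $\theta_i<2/3$ for all $i\in[M]$.*

*Proof.* Among the optimal solutions, choose one minimizing $\sum_i\theta_i$. Let $\Theta=\max_{i\in[M]}\theta_i$, and call $a\in[M]$ a *maximizer* if $\theta_a=\Theta$. By (7), $\Theta<1$. Suppose that $\Theta\ge2/3$, and put $\vartheta=2\Theta-1$. Then

$$\Theta/2\le\vartheta<\Theta,\qquad1-\vartheta\le\Theta.$$

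Call $s\in[M]$ *tight* if (1) holds with equality at $s$. If $c$ is not tight, then $\theta_c\le\vartheta$. Otherwise every constraint (3) with $\theta_c$ on its right side would be strict, and we could lower $\theta_c$. In particular, all maximizers are tight.

Let $k$ be the least tight index. Applying (3) to $(a,a,c)$ for a maximizer $a$ gives $\theta_c\ge\vartheta$ for $1\le c\le\min(2k,M)$. Hence $\theta_c=\vartheta$ for $1\le c<k$.

Define the hypergeometric probabilities

$$\pi_s(i)=\binom Mi\binom D{s-i}\Big/\binom Ks,\qquad z_s=\pi_s(0),\qquad p_s=\pi_s(s).$$

Since $M<D$, we have $p_{s+1}\le p_s/2$. Constraint (1) reads

$$\sum_{i<s}\pi_s(i)\theta_i-dp_s\theta_s\le d\epsilon.\tag{9}$$

At $s=k$, both sides equal $z_k+\vartheta(1-z_k-p_k)-dp_k\theta_k$. For $s\in\{k+1,k+2\}$, which lies in $[K]$, the left side is at least $z_s+\vartheta(1-z_s-p_s)-dp_s\Theta$. Subtracting, and using $p_s<p_k$, gives

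$$d(p_k\theta_k-p_s\Theta)<\Theta(z_k-z_s).\tag{10}$$

If $k=1$, take $s=2$ and use $\theta_1\ge\Theta/2$. This gives $d(p_1/2-p_2)<z_1-z_2$, which simplifies to $d(D-M+1)<2D$. That is false, so $k\ge2$.

We claim that every maximizer $a$ satisfies

$$dp_a\le2\pi_a(1).\tag{11}$$

If $a=k$, then (10) with $s=k+1$ gives

$$\frac{dp_k}2<z_k-z_{k+1}=\frac{Mz_k}{K-k}\le\frac{kMz_k}{D-k+1}=\pi_k(1).$$

If $a>k$, then (10) with $s=k+2$ gives $dp_k/4<z_k$, that is, $d\binom Mk<4\binom Dk$. The ratio $\binom Mi/\binom Di$ is nonincreasing in $i$, so

$$d\binom Ma\le\frac Ma\,d\binom M{a-1}\le2M\binom D{a-1}.$$

This proves (11).

Now, for a small $\eta>0$, lower $\theta_1$ by $2\eta$ and lower $\theta_a$ by $\eta$ for every maximizer $a$. Constraint (9) is slack at $s=1$. At maximizers it is preserved by (11), and at all other indices its left side does not increase. Constraint (2) is also preserved.

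In a constraint (3) that holds with equality, $\theta_c\le\vartheta$, so $c$ is not a maximizer. If $c\ne1$, the right side is unchanged and the left side does not increase. If $c=1$, then $a$ and $b$ are maximizers, and both sides fall by $2\eta$. The new solution is therefore optimal and has a smaller sum, a contradiction. ∎

Take the optimal solution given by Lemma 1 or Lemma 2. By complementary slackness, $\gamma_{abc}>0$ implies $\theta_a+\theta_b=1+\theta_c$. Since all entries lie in $[0,2/3)$, this forces

$$\theta_a>1/3,\qquad\theta_b>1/3,\qquad\theta_c<1/3.$$

If $I_i>0$, then $\theta_i>1/3$, so $O_i=0$ and $\beta_i=0$. Thus $\alpha_i=w_i\ge0$. Finally, (8) shows that $w_i>0$ whenever $|h|=i$ can be selected, so the distribution of $j$ is well defined.

### C. Proofs of Recoverability and Privacy

In types I and III, the user obtains the combination $h$ and subtracts it, leaving a basis of $E_W$. In type II, differences of answers give the basis $g_1-g_0,\dots,g_d-g_0$. The transformation in Step 2 preserves $E_W$, so the demand is recoverable.

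Let $Z$ be the total mass. Say that a vector has *shape* $(i,j)$ if its interference and demand parts have weights $i$ and $j$. For $i\ge1$, the expected number of queries of shape $(i,0)$ is $(\alpha_i+I_i)/Z=u_i/Z$. By (8), the expected number with interference weight $i\ge0$ and nonzero demand part is $dw_i/Z$. So for every $(i,j)\ne(0,0)$, the expected number of queries of shape $(i,j)$ is

$$\frac1Z\binom Mi\binom Dj\mu_{i+j}.\tag{12}$$

The group in Step 2 acts transitively on the $\binom Mi\binom Dj(q^L-1)^{i+j}$ vectors of this shape. Each server therefore receives a given $v\ne0$ with probability

$$\frac{\mu_{|v|}}{NZ(q^L-1)^{|v|}}.$$

This does not depend on $W$, which proves privacy.

### D. Proof of Achievable Rate

By (8) and (12), the expected download is $1/Z$ subpackets. A query set has $d+1$ nonzero vectors, except that type I with $i=0$ has $d$ and type III has $d+2$. Hence

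$$1=(d+1)Z-\alpha_0+\Gamma=(d+1)Z-\epsilon_\ell,$$

and the rate is $dZ=R_\ell$.

For $\ell=0$, only type I occurs. The dual program then maximizes $w_0$ over $\mu\ge0$ subject to $\sum_s\binom Ks\mu_s=1$ and

$$\mu_i=\frac1d\sum_{j=1}^D\binom Dj\mu_{i+j}\qquad(i\in[M]).\tag{13}$$

Under the substitution $P_{i,j}\propto\binom Mi\binom Dj\mu_{i+j}$, this is the optimization in [6, Sec. IV-E]. At $N=d+1$, the program in [7] maximizes the rate $1-\sum_i u_i$ under the same constraints. That rate equals $d(1+w_0)/(d+1)$, because $u_i=w_i$ for $i\ge1$ and $\sum_{i\ge1}u_i+d\sum_{i\ge0}w_i=1$. Both earlier rates are therefore $R_0$.

### E. Proof of Optimality

Fix an optimal solution of $\mathrm{LP}_2$. For an interference vector $h$, put $\psi(h)=1-\theta_{|h|}$. By (3) and (7), $\psi$ is subadditive and is positive except at zero. It is also invariant under nonzero scaling.

Call a nonzero $v=g+h$ a *bearing vector* if $g\ne0$, and a *side vector* if $g=0$. Define its price by

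$$c_W(v)=\begin{cases}1+\theta_{|h|}/d,&g\ne0,\\ 1-\theta_{|h|},&g=0.\end{cases}$$

**Lemma 3.** *A list of nonzero vectors whose span contains $E_W$ has total price at least $d+1$. Equality implies one of the following.*

*(i) The list consists of $d+1$ bearing vectors, each of price $1$.*

*(ii) The list consists of $d$ bearing vectors $g_k+h_k$ and $m\ge0$ side vectors $f_1,\dots,f_m$. The $g_k$ are linearly independent, each $h_k$ lies in the span of the $f_l$, and $\psi(h_k)=\sum_l\psi(f_l)$.*

*Proof.* There are at least $d$ bearing vectors, each of price at least $1$, and side vectors have positive price. This settles the case of more than $d$ bearing vectors.

If there are exactly $d$, their demand parts form a basis of $E_W$. The only way to obtain $g_k$ is then to add side vectors to $g_k+h_k$, so $h_k$ lies in their span. Thus $\psi(h_k)\le\Psi:=\sum_l\psi(f_l)$. The total price is

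$$d+1-\frac1d\sum_{k=1}^d\psi(h_k)+\Psi\ge d+1,$$

with equality only if every $\psi(h_k)=\Psi$. ∎

For a fixed $v$ of weight $s\ge1$, averaging over $W$ and using (1) gives

$$\mathbb E_W\,c_W(v)=1+\binom Ks^{-1}\Big[\frac1d\sum_{j=1}^D\binom Djy_{s-j}-y_s\Big]\le1+\epsilon_2.$$

Consider any linear protocol with any number of servers. Fix a basis $B(V)$ for each subspace $V$, and apply Lemma 3 to the concatenation of $B(V_1),\dots,B(V_N)$. Since each $V_n$ is independent of $W$,

$$d+1\le\mathbb E\sum_n\sum_{v\in B(V_n)}c_W(v)\le(1+\epsilon_2)\sum_n\mathbb E\dim V_n.\tag{14}$$

Hence $C(N)\le R_2$ for every $N$. The scheme attains this bound for $N\ge d+2$.

### F. Proof of the Threshold

**Lemma 4.** *In every protocol of rate $R_2$, almost surely $\dim V_n\le1$ for all $n$.*

*Proof.* Equality holds in (14) for every choice of the bases. So every realization of positive probability has total price exactly $d+1$, whichever bases are used.

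Suppose a subspace $V$ of dimension at least two occurs. Choose $W$ with $V\not\subseteq E_W$. By privacy, $V$ occurs in some realization for this $W$. Varying only $B(V)$ shows that all bases of $V$ have the same price. Any two nonzero vectors of $V$ lie outside a common hyperplane of $V$, so the same vectors complete either one to a basis. Therefore $c_W$ is constant on $V\setminus\{0\}$.

If $V$ contains a bearing vector, choose $B(V)$ to consist of bearing vectors. Now apply Lemma 3.

In case (i), the list spans a space of dimension at most $d+1$. Thus $V$ contains a nonzero vector of $E_W$. Its price is $1+1/d$, whereas the basis vectors have price $1$, a contradiction.

In case (ii), $m\ge1$ because $V\not\subseteq E_W$. Suppose first that $B(V)$ consists of side vectors. Write $h_1$ as one vector of $V$ plus a combination of the remaining side vectors in the list. One vector of $V$ costs less than a basis of $V$, so $\psi(h_1)<\Psi$, a contradiction.

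Otherwise $B(V)$ consists of bearing vectors with independent demand parts. Every nonzero vector of $V$ is then bearing, and by constancy of the price its interference part has $\psi$-value $\Psi$. Since $\dim V\ge2$, one of these interference parts lies in the span of $f_2,\dots,f_m$. Its $\psi$-value is at most $\Psi-\psi(f_1)<\Psi$, again a contradiction. ∎

Suppose $N\le d$ servers achieve $R_2$. Lemma 4 and recoverability force $V_n\subseteq E_W$. By privacy this holds for every $W$, so every $V_n=0$, which is impossible. Hence $N^*\ge d+1$.

Suppose $d+1$ servers achieve $R_2$. Each list then has at most $d+1$ vectors. In case (ii) of Lemma 3, either $m=0$ and all $h_k=0$, or $m=1$ and every $h_k$ is a nonzero multiple of $f_1$.

Price these lists again, now using an optimal solution of $\mathrm{LP}_1$. Lists in case (ii) cost exactly $d+1$, and lists in case (i) cost at least $d+1$ by (2). The averaging in (14) gives $R_2\le R_1$, so $\epsilon_1=\epsilon_2$. Conversely, if $\epsilon_1=\epsilon_2$, the scheme with $\ell=1$ achieves $R_2$ with $d+1$ servers. This completes the proof of Theorem 1.

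## V. Proof of Theorem 2

### A. The Case $K\ge2D$

By induction, the sequence (4) lies below every feasible sequence of $\mathrm{LP}_1$ with the same $\epsilon$. It is itself feasible if its last $D$ terms vanish. This proves the description of $\epsilon_1$. By Theorem 1, it remains to prove Lemma 1.

Write $K=\nu D+r$ with $\nu\ge2$ and $0\le r<D$.

If $r=0$, take $Y(t)$ proportional to $\sum_{k=0}^{\nu-1}N_0^{-k}(1+t)^{kD}$. By (5), every constraint (1) holds with equality for $\epsilon=1/(\rho^K-1)$. Hence $\epsilon_0=\epsilon_1$ by (6). For $i\ge1$, $\theta_i$ is an average of the numbers $\binom{kD}i/\binom Mi\le k/(\nu-1)$ with weights decreasing in $k$. Thus $\theta_i\le1/2$.

Now let $r\ge1$. We use the converse of [3], as restated in [6, Thm. 1]: with $N_0$ servers, every rate is at most

$$\Big(\frac{1-N_0^{-\nu}}{1-1/N_0}+\frac rD\,N_0^{-\nu}\Big)^{-1}.$$

Applying it to the achievable rate $R_1$ gives

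$$\epsilon_1\le\frac{N_0-rL}{N_0(N_0^\nu-1)}.\tag{15}$$

Take the solution (4) at $\epsilon=\epsilon_1$. We have $\theta_1\le1/(LM)\le1/2$ and $\theta_M\le d\epsilon_1\le1/2$. It remains to treat $2\le s<M$.

*Small indices.* Since $\sum_{j=1}^D\binom Dj\tau^j=d$, induction in (4) gives $y_s\le\tau^{-s}$. If $2\le s\le M\tau/\rho$, then $\binom Mi\tau^i$ is nondecreasing for $i\le s$. Hence $\binom Ms\tau^s\ge M\tau\ge2$, and $\theta_s\le1/2$.

*Large indices.* If $s>M\tau/\rho$, put $t=s/(M-s)>\tau$ and $\Lambda=((1+t)^D-1)/d\ge1$. For each $k>s$, multiply the constraint (1) with index $k$ by $t^k$, and sum. Dropping nonnegative terms gives

$$\Lambda y_st^s+(\Lambda-1)\sum_{i>s}y_it^i\le\epsilon_1(1+t)^K.$$

The binomial estimate [12, Ch. 10, Lemma 7] gives

$$\binom Ms\Big(\frac sM\Big)^s\Big(1-\frac sM\Big)^{M-s}\ge\sqrt{\frac M{8s(M-s)}}\ge\frac1{\sqrt{2M}}.$$

Together with (15), these inequalities yield

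$$\theta_s\le\frac{d\epsilon_1\sqrt{2M}}{1-(1-s/M)^D}\le\frac{(N_0-rL)\sqrt{2M}}{N_0^\nu-1}.\tag{16}$$

Here $D\ge2$ and $N_0\ge3$. There are four cases.

- If $\nu\ge3$, the last expression is at most $N_0^{1-\nu}\sqrt{2\nu N_0}\le\sqrt{18}/9<1/2$.
- If $\nu=2$ and $L\ge2$, it is at most $2\sqrt D/(2D+2)\le1/2$.
- If $\nu=2$, $L=1$, and $r\ge2$, it decreases with $r$. Its square is therefore at most $2(D-1)^2/(D^2(D+2))$. This is at most $1/4$, since $D^2(D+2)-8(D-1)^2=(D-2)^3+4D$.
- If $\nu=2$ and $L=r=1$, use the middle expression in (16). Its denominator is at least $1-(\frac{D-1}{D+1})^D\ge1-e^{-2}$. By (15), the square of its numerator is at most $2D^2/((D+1)(D+2)^2)$. This is at most $9/50$, since $(D-3)(9D^2-28D-12)\ge0$ for integers $D\ge2$. Finally, $\sqrt{9/50}<0.425<(1-e^{-2})/2$.

This proves Lemma 1 and part (a).

### B. The Case $L=1$, $K=D+2$

The constraints (1) become

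$$1-2\theta_1\le K\epsilon,\qquad\frac{D-1}2+2\theta_1-\theta_2\le\binom K2\epsilon,\tag{17}$$

$$(K-s)(K-s-1)+2s(K-s)\theta_1+s(s-1)\theta_2\le K(K-1)D\epsilon\quad(3\le s\le K).\tag{18}$$

At the point $(\epsilon,\theta_1,\theta_2)=(1,2,D)/(D+6)$, equality holds in (17), and in (18) for $s=3$ and $s=K$. At this point the left side of (18) is convex in $s$, so all of (18) holds. Hence $\epsilon_1\le1/(D+6)$.

Multiply the two inequalities in (17) by $3/2$ and $2$, and add the triangle constraint $2\theta_2-\theta_1\le1$. The result is

$$\epsilon_2\ge\frac{2D-1}{(D+2)(2D+5)},$$

which exceeds $1/(D+6)$ exactly when $D\ge9$.

For such $D$, this bound is attained by $(\theta_1,\theta_2)=(3,D+4)/(2D+5)$. Constraints (17), (2), and (3) follow by substitution. Constraint (18) holds because, compared with the previous point, $\theta_1$ and $\theta_2$ are smaller and $\epsilon$ is larger. Theorem 1 now gives part (b).

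## VI. Proof of Theorem 3

### A. The Cases $D\mid K$ and $D=2$

The case $D\mid K$ was shown in Section V-A. Let $D=2$ and let $K$ be odd. Set

$$\eta=\frac{2\rho^K}{(\rho+1)^K+(\rho-1)^K},\qquad\lambda=\rho^K-\eta(\rho-1)^K,\qquad P(x)=x^K-\lambda-\eta(x-1)^K.$$

Then $P(\pm\rho)=0$, so $F=P/(x^2-\rho^2)$ is a polynomial. For $0\le s\le M$, its coefficients satisfy

$$F_s=\sum_{j\ge1}P_{s+2j}\rho^{2j-2}=-\sum_{j\ge0}P_{s-2j}\rho^{-2j-2}.$$

The coefficient $P_s$ is positive for even $2\le s<K$ and negative for odd $s<K$. The first formula therefore shows that $F_s>0$ for even $s$, and the second shows it for odd $s$.

By (5), $Y(t)=F(1+t)/F(1)$ is feasible for $\mathrm{LP}_1$ with $\epsilon=1/(\lambda-1)$, with equality in (1) for all $s<K$. Now take $\mu_K=0$ and $\mu_{K-1}=1$, and define the other multipliers by (13). The corresponding combination of the constraints (1) eliminates $\theta_1,\dots,\theta_M$. It gives a lower bound on $\epsilon_0$ that our solution attains, so $\epsilon_0=\epsilon_1$.

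For $K\ge5$, Lemma 1 gives $\epsilon_1=\epsilon_2$. For $K=3$, constraint (3) only requires $\theta_1\le1$, which holds because $\theta_1=1/L-3\epsilon$. Theorem 1 completes part (a).

### B. Large $K$

Let $K=\nu D+r$ with $\nu\ge2$ and $1\le r<D$. By Theorem 2, we must decide whether $\epsilon_0=\epsilon_1$.

Define $\tilde y_0=1,\tilde y_1,\dots,\tilde y_M$ by imposing equality in (1) for $s\le M$, with $\epsilon=\epsilon_0$. This sequence lies below every optimal solution of $\mathrm{LP}_0$, so it also satisfies the last $D$ constraints. At least one of those holds with equality, since otherwise $\epsilon_0$ could be lowered.

We claim that

$$\epsilon_0=\epsilon_1\iff\tilde y_s\ge0\text{ for all }s\le M.\tag{19}$$

Indeed, the optimal multipliers of $\mathrm{LP}_0$ are not all zero. By (13), some $\mu_s$ with $s>M$ is positive, and then $\mu_M,\dots,\mu_1$ are all positive. Complementary slackness makes $\tilde y$ the unique optimal solution of $\mathrm{LP}_0$, which proves (19).

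Put $\lambda=1+1/\epsilon_0$, so that $1<\lambda\le\rho^K$ by (6). By (5), $\tilde y_s/(d\epsilon_0)$ is the coefficient of $t^s$ in

$$\frac{(1+t)^K-\lambda}{(1+t)^D-N_0}.$$

Let $x_h=\rho e^{2\pi\mathrm ih/D}$ for $0\le h<D$. Polynomial division and partial fractions give $\tilde y_s=d\epsilon_0(Q_s+\xi_s)$, where

$$Q_s=\sum_{k=0}^{\nu-1}N_0^k\binom{M-kD}s,\qquad\xi_s=\sum_{h=0}^{D-1}\frac{A_h}{(x_h-1)^{s+1}},\qquad A_h=\frac{x_h(\lambda-x_h^K)}{DN_0}.$$

The polynomial part satisfies

$$\Big(\sum_sQ_st^s\Big)\big((1+t)^D-N_0\big)=(1+t)^K-N_0^\nu(1+t)^r.$$

Since $r\le M$, the terms $Q_s$ account exactly for the right sides of the last $D$ constraints. Hence

$$\max_{k\in[D]}\ \sum_{j=k}^D\binom Dj\xi_{M+k-j}=0.\tag{20}$$

Let $\sigma=|x_1-1|=\min_{h\ne0}|x_h-1|$, and note that $\sigma>\tau$. Implied constants below depend only on $D$ and $L$.

*Case $\sigma>\rho$.* We have $A_h=O(\rho^K)$. Using an index $k$ that attains the maximum in (20), we get $|A_0|\tau^{-M}=O(\rho^K\sigma^{-M})$. It follows that $\xi_s=O(\rho^K\sigma^{-s})$ uniformly for $0\le s\le M$.

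The term $k=\lfloor(M-s)/D\rfloor$ shows that $Q_s\ge\rho^{M-s-D}$. Therefore $\tilde y_s>0$ for $s_0\le s\le M$, where $s_0$ does not depend on $K$. For $s<s_0$, (15) gives $\epsilon_0\binom Ks\to0$ as $K\to\infty$. So $\tilde y_s$ tends to the coefficient $U_s$ of $t^s$ in $d/(N_0-(1+t)^D)$, which is positive. By (19), $\epsilon_0=\epsilon_1$ for large $K$.

*Case $\sigma<\rho$.* Since $\lambda$ is positive and $D\nmid K$, we have $|A_1|=\Omega(\rho^K)$. The vector $(\xi_{M-i})_{0\le i<D}$ is the image of $(A_h(x_h-1)^{-M-1})_{0\le h<D}$ under a fixed invertible Vandermonde matrix. One of its entries therefore has absolute value $\Omega((\rho/\sigma)^K)$.

By (20) with $k=1$, a fixed positive combination of all these entries is nonpositive. So some $\xi_{M-i}$ is negative with absolute value $\Omega((\rho/\sigma)^K)$. But $Q_{M-i}=\binom Mi\le K^D$. Thus $\tilde y_{M-i}<0$ for large $K$, and $\epsilon_0<\epsilon_1$ by (19).

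It remains to compare $\sigma$ with $\rho$. We have

$$\sigma^2-\rho^2=1-2\rho\cos(2\pi/D).$$

This is positive for $D=3,4$ and negative for $D\ge6$. For $D=5$, it has the sign of $\big(\frac{1+\sqrt5}2\big)^5-(5L+1)$. The fifth power is $11.09\ldots$, so the sign is positive for $L\le2$ and negative for $L\ge3$. This proves Theorem 3.

Criterion (19) also verifies the instance in Remark 1. For $K=15$, $D=7$, and $L=1$, the coefficients $U_0,\dots,U_8$ are

$$1,\ 1,\ 4,\ 12,\ 34,\ 98,\ 284,\ \tfrac{5748}7,\ \tfrac{16613}7.$$

Using $\lambda\le64\rho$ and $\tau<0.34591$, we obtain

$$\tilde y_8/\epsilon_0=7+(\lambda-64)U_8-64U_7\le7+64(\tau U_8-U_7)<-5.$$

## VII. An Illustrative Example

Take $K=11$, $D=9$, $L=1$, and $q=3$. Denote the demand messages by $X_1,\dots,X_9$ and the other two by $A$ and $B$. The user selects one row of the following table and randomizes it as in Step 2.

| Type | Requested combinations | Answers | Probability |
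|---|---|---|---|
| I | $X_1,\dots,X_9$ | 9 | $3/27$ |
| I | $X_1-X_2,\ X_1+X_2,\ X_1+X_3,\dots,X_1+X_9$ | 9 | $16/27$ |
| I | $A,\ A+X_1,\dots,A+X_9$ | 10 | $6/27$ |
| III | $A+B,\ A-B,\ A+X_1,\dots,A+X_9$ | 11 | $2/27$ |

Every row determines the demand. To check privacy, we compute the expected number of queries with a given support.

- A given demand message occurs alone $3/27$ times.
- A given interference message occurs alone $(6/27)(1/2)=3/27$ times.
- A given pair of demand messages occurs $(16/27)(9/36)=4/27$ times.
- A given demand–interference pair occurs $(8/27)(9/18)=4/27$ times.
- The pair $\{A,B\}$ occurs $2(2/27)=4/27$ times.

These values depend only on the size of the support, and the nonzero coefficients are uniform. Hence no server learns anything about the demand.

The expected download is $253/27$ messages, so the rate is $243/253\approx0.96047$. By Theorem 2, no scalar-linear protocol with ten servers reaches this rate, and no scalar-linear protocol with any number of servers exceeds it.
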